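\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the $k$-Means Cost Function and $k$-Means++:\\ Large Approximation Ratios Are Exponentially Rare in $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We relate the quality of $k$-means++ seeding to the shape of the $k$-means cost function. For a dataset $X$, let $\Delta(X,k)$ be the optimal cost with $k$ centers and let $R(X,k)$ be the expected approximation ratio of $k$-means++. The worst case of $R(X,k)$ over all datasets is known to be $\Theta(\log k)$. We fix the dataset and let $k$ vary. For every dataset, every $K$ and every $\rho\ge1$, we show that only an $O(\rho^5e^{-\rho/5})$ fraction of the values $k\le K$ have $R(X,k)\ge\rho$. The fraction can be $\Omega(e^{-\rho/2})$, even on a line. In particular, on every dataset the expected ratio of $k$-means++, averaged over $k$, is bounded by a universal constant. Up to constants, our inequality also contains the $O(\log k)$ guarantee, the logarithmic pseudo-approximation guarantee, and Rozho\v{n}'s recent constant-probability guarantee for a random $k$. It follows from a bound on $R(X,k)$ in terms of the cost function alone: a large ratio requires the plot of $\Delta(X,\cdot)$ to have a long, nearly straight arm that ends at $k$. Conversely, a straight arm that ends in a sharp elbow forces a logarithmic ratio on \emph{every} dataset with that plot. The results extend to the metric $k$-median problem.
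\end{abstract}

\section{Introduction}

The $k$-means++ seeding algorithm of Arthur and Vassilvitskii \cite{AV} is the standard way to choose initial centers for the following problem.

\begin{definition}[$k$-Means problem]
A dataset is a finite multiset $X\subseteq\R^d$. The cost of a set $C$ of centers on $S\subseteq X$ is $\Phi(C,S)=\sum_{x\in S}\min_{c\in C}\|x-c\|^2$. The problem asks for $k$ centers that minimize $\Phi(C,X)$. The minimum is denoted by $\Delta(X,k)$, or by $\Delta_k$ when $X$ is understood.
\end{definition}

The algorithm, also called $D^2$-sampling, draws its first center uniformly from $X$. Each later center is drawn with probability proportional to its squared distance from the centers chosen so far. Let $C_k$ be the set of the first $k$ centers. A single run produces $C_k$ for every $k$, so each dataset has a whole sequence of approximation ratios.

\begin{definition}[Approximation ratio]
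Let $R_k=R(X,k)=\E[\Phi(C_k,X)]/\Delta_k$. If $\Delta_k=0$, the algorithm also reaches cost zero, and we put $R_k=1$.
\end{definition}

It is known that $R_k=O(\log k)$, and that for each $k$ some dataset has $R_k=\Omega(\log k)$ \cite{AV}. This leaves open whether one dataset can be that hard for most values of $k$. Our main result answers this question.

\begin{theorem}[Main result for $k$-means]\label{thm:main}
The following hold for every integer $K\ge1$ and every $\rho\ge1$.
\begin{enumerate}
\item For every dataset $X$, in any dimension,
\[
|\{k\le K: R(X,k)\ge\rho\}|=O\big(\rho^5\,e^{-\rho/5}\,K\big).
\]
\item There is a dataset $X\subseteq\R$ with
$|\{k\le K: R(X,k)\ge\rho\}|\ge\Big\lfloor\frac{K-1}{2\lceil e^{\rho/2}\rceil}\Big\rfloor$.
\end{enumerate}
\end{theorem}

Here and below, all hidden constants are universal.

Our starting point is the work of Bhattacharya, Freund and Jaiswal \cite{BFJ}. They proposed studying the function $k\mapsto\Delta_k$, and used its rate of decay to analyse $D^2$-sampling. We show that the shape of this function locates the values of $k$ at which the algorithm can do badly. The relevant features of the shape are as follows.

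\begin{definition}[Slope, width and arm length]\label{def:arm}
Let $k\ge3$ and $\Delta_k>0$. The \emph{slope} and the \emph{width} at $k$ are
\[
\sigma_k=\min_{2\le j<k}\frac{\Delta_{k-j}}{j},\qquad w_k=1+\frac{\Delta_k}{\sigma_k}.
\]
An integer $j$ with $w_k\le j<k$ is \emph{straight at $k$} if $\Delta_{k-j}\le\sigma_k\, j\,\ln^3(j/w_k)$. The \emph{arm length} $\Lambda_k$ is the largest value of $\ln(j/w_k)$ over all straight $j$. We put $\Lambda_k=0$ if no $j$ is straight, if $k\le2$, or if $\Delta_k=0$.
\end{definition}

To picture this, plot the points $(m,\Delta_m)$. Draw the steepest line through $(k,0)$ that stays below the plot for $m\le k-2$. It rises by $\sigma_k$ per step to the left, and reaches height $\Delta_k$ after about $w_k$ steps. The arm length measures how far to the left the plot is still close to this line. It does so on a logarithmic scale, in units of $w_k$. Note that $\Lambda_k\le\ln k$.

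\begin{theorem}[Upper bound from the cost function]\label{thm:upper}
For every dataset and every $k$,
\[
R_k\le5\Lambda_k+10\ln(\Lambda_k+2)+O(1).
\]
\end{theorem}

\begin{theorem}[Lower bound from the cost function]\label{thm:lower}
For every dataset with $\Delta_k>0$ and every $1\le j<k$,
\[
R_k=\Omega\left(\min\left\{\frac{\Delta_{k-1}}{\Delta_k},\ \frac{j\,\Delta_{k-1}}{\Delta_{k-j}}\cdot\ln j\right\}\right).
\]
\end{theorem}

The first part of Theorem~\ref{thm:main} follows from Theorem~\ref{thm:upper}, because no nonincreasing sequence has many long arms. We also obtain these bounds in general metrics.

\begin{theorem}[Metric $k$-median and $k$-means]\label{thm:metric}
Let $X$ lie in a finite metric space with distance $D$, and let $z\in\{1,2\}$. Use $D^z$ both as the cost and as the sampling weight, and put $\alpha=4^z$. Then $R_k\le\alpha\Lambda_k+2\alpha\ln(\Lambda_k+2)+O(1)$ and
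\[
|\{k\le K:R_k\ge\rho\}|=O\big(\rho^5e^{-\rho/\alpha}K\big)\qquad\text{for all }\rho\ge1.
\]
Theorem~\ref{thm:lower} holds unchanged.
\end{theorem}

Two gaps remain. We do not determine the exact constant in the exponent of Theorem~\ref{thm:main}, which lies between $1/5$ and $1/2$. Also, Theorems~\ref{thm:upper} and~\ref{thm:lower} do not match for every cost function.

\subsection{Applications and related work}

\subsubsection{Approximation and pseudo-approximation of $k$-means++}

Arthur and Vassilvitskii \cite{AV} proved $R_k\le8(\ln k+2)$, and Makarychev, Reddy and Shan \cite{MRS} replaced $8$ by $5$. The worst-case constants were recently sharpened by Kaplan and Naori \cite{KN} and by Reddy \cite{Reddy}. We do not improve those constants.

Aggarwal, Deshpande and Kannan \cite{ADK} and Wei \cite{Wei} showed that oversampling by a constant factor gives cost $O(\Delta_k)$. With $m\le k$ extra centers, the expected cost is $O(\log(2k/m))\,\Delta_k$ \cite{MRS}. These results compare the algorithm with an optimum that has fewer centers.

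The closest work to ours is by Rozho\v{n} \cite{Roz}. He showed that if $k$ is uniform in $\{K,\dots,2K-1\}$, then $\Phi(C_k,X)=O(\Delta_k)$ with constant probability. His proof splits the range of $k$ into blocks according to the cost function. A statement of this kind does not bound $R_k$. Indeed, at the bad values of $k$ in our example for Theorem~\ref{thm:main}, the cost is $O(\Delta_k)$ with probability close to one.

\begin{corollary}\label{cor:avg}
For every dataset and every $K$, we have $\frac1K\sum_{k\le K}R_k=O(1)$.
\end{corollary}

This follows by integrating Theorem~\ref{thm:main} over $\rho$. By Markov's inequality it implies the result of \cite{Roz}.

Theorem~\ref{thm:main} also contains the two logarithmic guarantees. Taking $K=k$ and making the count smaller than one gives $R_k=O(\log 2k)$. Taking $K=2k$ and making the count smaller than $m$ gives some $k'\in(k,k+m]$ with $R_{k'}=O(\log(2k/m))$. Hence $\E[\Phi(C_{k+m},X)]\le R_{k'}\Delta_{k'}=O(\log(2k/m))\,\Delta_k$.

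\subsubsection{Datasets with and without elbows}

Earlier lower bounds for $k$-means++ were proved for specially designed datasets \cite{AV,BR,BJA}. Theorem~\ref{thm:lower} needs no information about the dataset other than its cost function. Suppose the plot has a textbook elbow at $k$, meaning that $\Delta_{\lceil k/2\rceil}=O(k\Delta_{k-1})$ and $0<\Delta_k\le\Delta_{k-1}/\ln k$. Then $R_k=\Theta(\log k)$, whatever the geometry. Thus the separation condition $\Delta_k\ll\Delta_{k-1}$ of Ostrovsky, Rabani, Schulman and Swamy \cite{ORSS} does not help in expectation on such data.

In the other direction, the ratio is constant for all $k$ if the plot of $\ln\Delta_k$ is close to convex.

\begin{corollary}\label{cor:convex}
If $\Delta_k>0$, then
\[
R_k=O\Big(1+\max_{0\le i<k/2}\ln\frac{\Delta_{k-i}^2}{\Delta_k\,\Delta_{k-2i}}\Big).
\]
In particular, if $f(m)\le\Delta_m\le Bf(m)$ for all $m\le k$ and $\ln f$ is convex, then $R_k=O(\log 2B)$.
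\end{corollary}

This covers power laws, exponentials, constants, and all sums of such functions, with no dependence on their parameters.

\subsubsection{Estimation of intrinsic dimension}

The heuristic of \cite{BFJ} infers the intrinsic dimension of a dataset from the slope of $\ln\Delta_k$ against $\ln k$. It uses the costs from one run of $D^2$-sampling in place of the optimal costs. Corollary~\ref{cor:avg} says that this replacement loses only a constant factor on average, for any dataset. In Section~\ref{sec:dim} we deduce a bound on the error of the fitted slope.

\subsubsection*{Organization of the Paper}

Section~\ref{sec:time} bounds the number of centers that fall into sets that already contain one. Section~\ref{sec:euclid} proves Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:main}. Section~\ref{sec:metric} treats general metrics. Section~\ref{sec:dim} proves Corollary~\ref{cor:convex} and discusses dimension estimation.

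\section{$D^2$-Sampling in Continuous Time}\label{sec:time}

Write $q(x,y)=\|x-y\|^2$ and $q(x,C)=\min_{c\in C}q(x,c)$. Our general bounds use two facts about this cost. The first is the relaxed triangle inequality
\begin{equation}\label{eq:tri}
q(x,y)\le2q(x,p)+2q(p,y).
\end{equation}
The second is the following known lemma. Until Section~\ref{sec:metric} we put $\alpha=5$.

\begin{lemma}[\cite{AV,MRS}]\label{lem:one}
Let $S\subseteq X$ be nonempty. If $y$ is uniform in $S$, then $\E[\Phi(\{y\},S)]\le\alpha\Delta(S,1)$. If $C$ is any nonempty set of centers with $\Phi(C,S)>0$, and $y\in S$ is drawn with probability $q(y,C)/\Phi(C,S)$, then $\E[\Phi(C\cup\{y\},S)]\le\alpha\Delta(S,1)$.
\end{lemma}

We run the algorithm in continuous time, as in the exponential race of \cite{MRS}. The first center is chosen at time $0$. If $C(t)$ is the set of centers at time $t$, each $x\in X$ becomes a center at rate $q(x,C(t))$. The resulting sequence of centers has the law of $D^2$-sampling. The \emph{drift} of a process is its expected instantaneous rate of change. The chain has finitely many states, and our processes are bounded on bounded time intervals. So nonpositive drift makes them supermartingales.

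A set $S\subseteq X$ is \emph{covered} once one of its points has been chosen. Let $V_S(t)$ be the number of centers chosen from $S$ by time $t$, not counting the first of them. Following \cite{MRS}, put
\[
h_S(t)=\begin{cases}\Phi(C(t),S)&\text{if $S$ is covered at time $t$,}\\ \alpha\Delta(S,1)&\text{otherwise.}\end{cases}
\]
A new center outside $S$ cannot increase $h_S$. By Lemma~\ref{lem:one}, a new center inside $S$ does not increase it in expectation.

The rate of $V_S$ is at most $h_S$, for which Lemma~\ref{lem:one} controls only the first moment. Nevertheless, the counts for disjoint sets obey the same exponential moment bounds as independent Poisson variables.

\begin{lemma}\label{lem:poisson}
Let $S_1,\dots,S_r\subseteq X$ be disjoint, let $\theta_1,\dots,\theta_r\ge0$, and let $T>0$. Put
\[
P=\prod_i(1+\theta_i)^{V_{S_i}(T)},\qquad \beta=\exp\Big(\alpha T\sum_i\theta_i\Delta(S_i,1)\Big).
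\]
Then $\E[P]\le\beta$. Moreover, let $0\le T'\le T$ and $x\ge0$. If $\mathcal E$ is the event that $S_1$ is uncovered at time $T'$ and $\Phi(C(T'),S_1)\ge x$, then $\E[P\cdot\one{\mathcal E}]\le e^{-xT'}\beta$.
\end{lemma}

\begin{proof}
Let $a_i=\alpha\Delta(S_i,1)$ and
\[
f_i(s,h)=1+\theta_ih\int_0^se^{\theta_ia_iv}\,dv .
\]
This function is affine and nondecreasing in $h$, and $f_i(s,a_i)=e^{\theta_ia_is}$. For $t\le T$ define
\[
Z_i(t)=(1+\theta_i)^{V_{S_i}(t)}\,f_i\big(T-t,h_{S_i}(t)\big),\qquad Z=\prod_iZ_i .
\]
A center outside $S_i$ cannot increase $Z_i$. To show that $Z$ has nonpositive drift, it therefore suffices to consider, for each $i$, the drift of $Z_i$ caused by the passage of time and by centers inside $S_i$. We drop the index $i$ and write $s=T-t$.

If $S$ is uncovered, the passage of time does not increase $f$. A center in $S$ leaves $V_S=0$ and does not increase $h$ in expectation.

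If $S$ is covered, the passage of time changes $f$ at rate $-\theta he^{\theta as}$. Centers arrive in $S$ at rate $h$. After an arrival, the expected value of $h$ is at most $\min(h,a)$, by Lemma~\ref{lem:one}. After dividing by $(1+\theta)^{V_S}$, the arrivals contribute at most
\[
h\big[(1+\theta)f(s,\min(h,a))-f(s,h)\big]\le h\,\theta f(s,a)=\theta he^{\theta as}.
\]
So $Z$ is a supermartingale. Now $Z(T)=P$, and the first part of Lemma~\ref{lem:one} gives $\E[Z(0)]\le\prod_if_i(T,a_i)=\beta$.

For the second claim, let $t'=\min(t,T')$ and
\[
M(t)=\one{S_1\text{ is uncovered at time }t'}\cdot\exp\Big(\int_0^{t'}\Phi(C(v),S_1)\,dv\Big).
\]
Before time $T'$, the process $M$ grows at relative rate $\Phi(C(t),S_1)$ and jumps to zero at the same rate. Other centers cause no jump in $M$, and after time $T'$ it is constant. The argument above thus applies with $MZ_1$ in place of $Z_1$, and gives $\E[M(T)P]\le\beta$. Costs only decrease with time, so $M(T)\ge e^{xT'}$ on $\mathcal E$.
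\end{proof}

\section{Bounds for Euclidean $k$-means}\label{sec:euclid}

Fix $k\ge2$ with $\delta:=\Delta_k>0$. (For $k=1$, Lemma~\ref{lem:one} gives $R_1\le\alpha$.) Let $o_1,\dots,o_k$ be optimal centers. Let $A_1,\dots,A_k$ be the clusters obtained by assigning each point to a nearest center. They are nonempty, since $\delta>0$. Put
\[
n_i=|A_i|,\qquad\delta_i=\Phi(\{o_i\},A_i),\qquad\gamma_i=n_i\min_{i'\ne i}q(o_i,o_{i'}),
\]
and number the clusters so that $\gamma_1\le\dots\le\gamma_k$. Summing \eqref{eq:tri} over $A_i$ gives, for any set $C$ of centers,
\begin{equation}\label{eq:center}
n_i\,q(o_i,C)\le2\delta_i+2\Phi(C,A_i).
\end{equation}

A center is \emph{wasted} if it falls in a cluster that is already covered. The number of centers wasted by time $t$ is $W(t)=\sum_iV_{A_i}(t)$. The number of clusters missed by $C_k$ equals the number of wasted centers in $C_k$. The process $H=\sum_ih_{A_i}$ is a supermartingale with expectation at most $\alpha\delta$. It bounds the total cost of the covered clusters.

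We first relate the numbers $\gamma_i$ to the sampling rates and to the cost function.

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item If a nonempty set $C\subseteq X$ misses $A_i$, then $\Phi(C,A_i)\ge\gamma_i/8-\delta_i$.
\item $\Delta_{k-1}\le2\delta+2\gamma_1$, and $\Delta_{k-j}\le2\delta+2j\gamma_{3j}$ for $1\le j\le k/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $y\in A_{i'}$ has $q(y,o_{i'})\le q(y,o_i)$, so $q(o_i,o_{i'})\le4q(y,o_i)$. Hence $n_iq(o_i,C)\ge\gamma_i/4$, and \eqref{eq:center} gives the first part.

Let $o_{\nu(i)}$ be a nearest other center to $o_i$. Serving $A_i$ from $o_{\nu(i)}$ costs at most $2\delta_i+2\gamma_i$. This gives the bound on $\Delta_{k-1}$. Next consider the graph induced on $\{1,\dots,3j\}$ by the edges $\{i,\nu(i)\}$. Each of its subgraphs has no more edges than vertices, and so has a vertex of degree at most $2$. The graph is therefore $3$-colourable and has an independent set of size $j$. Delete these $j$ centers. For each deleted $o_i$ the center $o_{\nu(i)}$ remains, which gives the bound on $\Delta_{k-j}$.
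\end{proof}

\subsection{Upper bound from the cost function}

The usual analysis pays a harmonic sum over all $k$ clusters. We will pay it only over the clusters with small $\gamma_i$. The other clusters are covered quickly in continuous time, while choosing more than $k$ centers is unlikely to take much less than time $1/\sigma_k$.

The next lemma is the potential argument of Dasgupta \cite{Das} and of \cite{MRS}, applied to a subfamily of the clusters.

\begin{lemma}\label{lem:potential}
Fix a set $I$ of clusters and an integer $J\ge0$. Let $u$ be the number of clusters of $I$ missed by $C_k$, and let $U$ be their total cost with respect to $C_k$. Then
\[
\E\big[U\cdot\one{u>J}\big]\le\alpha\delta\sum_{J<v\le|I|}\frac1v .
\]
\end{lemma}

\begin{proof}
Define $u$ and $U$ in the same way for the current set of centers. Put
\[
\Psi=W\cdot\frac Uu+H\sum_{J<v\le u}\frac1v
\]
if $u>J$, and $\Psi=0$ otherwise. We check the drift when $u>J$.

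Wasted centers arrive at rate at most $H$, and each increases $\Psi$ by at most $U/u$. They contribute at most $HU/u$. A center in an uncovered cluster outside $I$ does not increase $\Psi$ in expectation.

It remains to consider the uncovered clusters of $I$. Let their costs be $y_1,\dots,y_u$, so that they receive a center at total rate $U$. Such a center decreases the second term of $\Psi$ by at least $H/u$ in expectation. This contributes at most $-HU/u$. The first term becomes zero if $u=J+1$. Otherwise, by the Cauchy--Schwarz inequality, its expected new value is at most
\[
W\sum_i\frac{y_i}{U}\cdot\frac{U-y_i}{u-1}\le W\cdot\frac Uu .
\]

So the drift is nonpositive. Dividing by the total rate shows that $\Psi$ is also a supermartingale from one center to the next. After the first center, $W=0$ and $\E[H]\le\alpha\delta$. After the $k$-th center, $u\le W$, and hence $U\cdot\one{u>J}\le\Psi$.
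\end{proof}

For $k=2$, Theorem~\ref{thm:upper} follows by taking $J=0$ and letting $I$ contain both clusters. So assume $k\ge3$, and write $\sigma=\sigma_k$ and $w=w_k$.

Let $\tau$ be the time at which the $(k+1)$-st center is chosen. It is almost surely positive and finite, since $\delta>0$. Let $U_i(t)=\Phi(C(t),A_i)$ if $A_i$ is uncovered at time $t$ and this cost exceeds $\delta_i$. Otherwise let $U_i(t)=0$. The function $U_i(t)$ is nonincreasing. By Lemma~\ref{lem:gamma}, its value is either $0$ or at least $\gamma_i/16$.

\begin{lemma}\label{lem:moments}
For all $T,x>0$ and all $i$,
\begin{align}
\E\big[U_i(T)\,\one{U_i(T)\ge x}\big]&\le(2/T)\,e^{-xT/2},\label{eq:a}\\
\E\big[U_i(T)\,\one{U_i(T)\ge x,\ W(2T)\ge1}\big]&=O\Big(\frac{\delta}{w}\Big(1+\frac1{\sigma T}\Big)e^{-xT/2}\Big),\label{eq:b}\\
\E\big[W(T)\,\one{\tau\le T}\big]&=O(\delta\sigma T^2).\label{eq:c}
\end{align}
\end{lemma}

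\begin{proof}
Apply Lemma~\ref{lem:poisson} to the clusters, with $A_i$ in the role of $S_1$. Use the time $2T$ for the counts and the time $T$ for the event. With all parameters zero, it gives $\Pr[U_i(T)\ge x]\le e^{-xT}$. Integrating this tail, and using $(1+y)e^{-y}\le2e^{-y/2}$, gives \eqref{eq:a}.

Now take all parameters equal to $\theta=1/(2\alpha\delta T)$. Since $\theta W\le(1+\theta)^W$, we get
\[
\Pr[U_i(T)\ge x,\ W(2T)\ge1]\le2e\alpha\delta T\,e^{-xT}.
\]
Integrating again and combining with \eqref{eq:a}, the left side of \eqref{eq:b} is $O(\min(\delta,1/T)\,e^{-xT/2})$. Since $w=1+\delta/\sigma$, we have $w\min(\delta,1/T)\le\delta(1+1/(\sigma T))$. This proves \eqref{eq:b}.

For \eqref{eq:c}, choose $j\ge2$ with $\sigma=\Delta_{k-j}/j$. Let $B_1,\dots,B_{k-j}$ be an optimal clustering with $k-j$ centers. Fix $i$, and put
\[
V=V_{A_i}(T),\qquad V'=\sum_bV_{B_b\setminus A_i}(T).
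\]
The number of centers at time $T$ is at most $(1+V)+(k-j+V')$. So $\tau\le T$ implies $V+V'\ge j$, and therefore
\[
V\cdot\one{\tau\le T}\le\frac{V(V-1)+VV'}{j-1}.
\]
If $\delta_i=0$, all points of $A_i$ coincide and $V=0$. Otherwise put $\theta=1/(\alpha T\delta_i)$ and $\theta'=1/(\alpha T\Delta_{k-j})$. Lemma~\ref{lem:poisson}, applied to the disjoint sets $A_i$ and $B_b\setminus A_i$, gives
\[
\E\Big[\theta^2\tbinom V2+\theta\theta'VV'\Big]\le\E\big[(1+\theta)^V(1+\theta')^{V'}\big]\le e^2 .
\]
Since $\delta_i\le\Delta_{k-j}$, we obtain $\E[V\cdot\one{\tau\le T}]=O(\delta_i\Delta_{k-j}T^2/(j-1))=O(\delta_i\sigma T^2)$. Summing over $i$ proves \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
\Lambda=\max(\Lambda_k,512),\qquad t_0=\frac1{\sigma\Lambda},\qquad J=\Big\lfloor\frac{\delta}{\sigma\Lambda^2}\Big\rfloor,\qquad\ell_i=\ln\frac iw .
\]
Call cluster $i$ \emph{light} if $i\le6we^{\Lambda}$, and \emph{heavy} otherwise.

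Let $i$ be heavy and let $j=\lfloor i/3\rfloor$. Then $j\ge i/4>we^{\Lambda}$, so $j$ is not straight. Lemma~\ref{lem:gamma} and the inequality $\delta\le\sigma w\le\sigma j$ give
\[
\sigma j(\ell_i-\ln4)^3\le\Delta_{k-j}\le2\sigma j+2j\gamma_i .
\]
Since $\ell_i\ge512$, this implies $\gamma_i\ge\sigma\ell_i^3/4$. Hence, for heavy $i$ and all $t$,
\begin{equation}\label{eq:heavy}
U_i(t)=0\quad\text{or}\quad U_i(t)\ge x_i:=\sigma\ell_i^3/64 .
\end{equation}
We will also use that, for $s\ge0$,
\begin{equation}\label{eq:sum}
\sum_{i>we^s}e^{-2\ell_i}=w^2\sum_{i>we^s}i^{-2}\le2we^{-s}.
\end{equation}

Let $U_i$ be the value of $U_i(t)$ while the set of centers is $C_k$. The covered clusters have expected total cost at most $\alpha\delta$. The uncovered clusters with $U_i=0$ cost at most $\delta$. So
\[
\E[\Phi(C_k,X)]\le(\alpha+1)\delta+\E\Big[\sum_iU_i\Big].
\]
If $T<\tau$, then $U_i\le U_i(T)$. If $\tau\le2T$, then at most $W(2T)$ of the $U_i$ are nonzero. Let $u$ be the number of light clusters missed by $C_k$. We split $\sum_iU_i$ into four parts.

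\smallskip\noindent\emph{Light clusters, when $u>J$.}
We have $J+1\ge\max(1,\delta/(\sigma\Lambda^2))\ge w/(2\Lambda^2)$. By Lemma~\ref{lem:potential}, this part has expectation at most
\[
\alpha\delta\big(1+\ln(12\Lambda^2e^{\Lambda})\big)=\alpha\delta\,(\Lambda+2\ln\Lambda)+O(\delta).
\]

\smallskip\noindent\emph{Light clusters, when $u\le J$ and $\tau>t_0$.}
This part vanishes if $J=0$. Otherwise $\sigma\le\delta$, so $\sigma w\le2\delta$. Let $x=4\Lambda/t_0=4\sigma\Lambda^2$. The terms $U_i<x$ add up to at most $Jx\le4\delta$. By \eqref{eq:a} with $T=t_0$, the other terms have total expectation at most $6we^{\Lambda}\cdot2\sigma\Lambda e^{-2\Lambda}=O(\delta)$.

\smallskip\noindent\emph{Heavy clusters, when $\tau>t_0$.}
Let $T=2^mt_0$ for an integer $m\ge0$, and consider the event $T<\tau\le2T$. On this event the part is at most $\one{W(2T)\ge1}\sum_{i\text{ heavy}}U_i(T)$. Since $\ell_i\ge\Lambda\ge512$,
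\[
\frac{x_iT}{2}=\frac{2^m\ell_i^3}{128\Lambda}\ge2^m\cdot4\ell_i\ge2\ell_i+m .
\]
By \eqref{eq:b}, \eqref{eq:heavy} and \eqref{eq:sum}, this event contributes $O(\delta(1+\Lambda)e^{-\Lambda-m})$ to the expectation. The sum over $m\ge0$ is $O(\delta)$.

\smallskip\noindent\emph{All clusters, when $\tau\le t_0$.}
Let $T=2^{-m}t_0$ for an integer $m\ge1$, so that $\sigma T=2^{-m}/\Lambda$. Again consider the event $T<\tau\le2T$. Put
\[
\lambda=8\Lambda+64(\sigma T)^{-1/2},\qquad x=\lambda/T .
\]
On this event,
\[
\sum_iU_i\le x\,W(2T)\,\one{\tau\le2T}+\sum_iU_i(T)\,\one{U_i(T)\ge x,\ W(2T)\ge1}.
\]
By \eqref{eq:c}, the first term has expectation $O(\delta\lambda\sigma T)=O(2^{-m/2}\delta)$.

For the second term we use \eqref{eq:b}. Each index $i\le we^{\lambda/4}$ has the exponential factor $e^{-xT/2}=e^{-\lambda/2}$. Each larger index has $\ell_i>\lambda/4$. It is therefore heavy, and satisfies $\sigma T\ell_i^2\ge256$. By \eqref{eq:heavy} we may use the threshold $x_i$ for it, and $x_iT/2\ge2\ell_i$. By \eqref{eq:sum}, the exponential factors of all indices add up to at most $3we^{-\lambda/4}$. So the second term has expectation
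\[
O\Big(\delta\Big(1+\frac1{\sigma T}\Big)e^{-16/\sqrt{\sigma T}}\Big)=O(\delta\sigma T)=O(2^{-m}\delta).
\]
The sum over $m\ge1$ is again $O(\delta)$.

\smallskip
Adding the four parts gives $R_k\le\alpha(\Lambda+2\ln\Lambda)+O(1)$, and hence
\begin{equation}\label{eq:final}
R_k\le\alpha\Lambda_k+2\alpha\ln(\Lambda_k+2)+O(1).
\end{equation}
This is the theorem, since $\alpha=5$.
\end{proof}

\subsection{Lower bound from the cost function}

A straight arm yields many clusters that are sampled slowly. As in the coupon collector problem, covering all of them takes a logarithmic factor longer than covering one. Centers are wasted throughout this time.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $g=\Delta_{k-1}$ and $G=\Delta_{k-j}/j$. Since $R_k\ge1$, we may assume that both $g/\delta$ and $(g/G)\ln j$ exceed a sufficiently large universal constant. By Lemma~\ref{lem:gamma}, every uncovered cluster then has cost at least $g/16-9\delta/8\ge g/32$. It suffices to show that
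\begin{equation}\label{eq:miss}
\Pr[C_k\text{ misses a cluster}]=\Omega\big(\min\{1,\ (\delta/G)\ln j\}\big).
\end{equation}

\smallskip\noindent\emph{Finding slow clusters.}
Let $O'$ be an optimal set of $k-j$ centers. By \eqref{eq:center},
\[
\sum_in_i\,q(o_i,O')\le2\delta+2\Delta_{k-j}\le4jG .
\]
Group the $o_i$ by their nearest center in $O'$, and order each group by increasing $n_i$. Let $\pi(i)$ be the successor of $i$ in its group. At least $j$ indices have a successor, and $\pi$ is injective. For each such index,
\[
n_i\,q(o_i,o_{\pi(i)})\le2n_i\,q(o_i,O')+2n_{\pi(i)}\,q(o_{\pi(i)},O').
\]
These quantities add up to at most $16jG$. So there is a set $I$ of at least $j/2$ indices with $n_iq(o_i,o_{\pi(i)})\le32G$.

In particular $\gamma_1\le32G$, so $g\le2\delta+64G$ by Lemma~\ref{lem:gamma}. Our assumptions now imply that $\delta\le G$, that $g\le66G$, and hence that $j$ exceeds a large constant.

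Let $i\in I$ and let $C$ be any set of centers. Apply \eqref{eq:tri} twice, and then use $n_i\le n_{\pi(i)}$ and \eqref{eq:center}. This gives
\begin{equation}\label{eq:slow}
\Phi(C,A_i)\le2\delta_i+128G+4n_i\,q(o_{\pi(i)},C)\le136G+8\,\Phi(C,A_{\pi(i)}).
\end{equation}

\smallskip\noindent\emph{The process without waste.}
Consider the modified process in which only points of uncovered clusters can be chosen, at their usual rates. Let $T_i$ be the time at which it covers $A_i$, and let $T^*=\max_iT_i$. Let $F(t)$ be the total cost of its covered clusters at time $t$. The true process can be coupled to follow the modified one until the first wasted center, which arrives at rate $F(t)$. Therefore
\begin{equation}\label{eq:couple}
\Pr[C_k\text{ misses a cluster}]=\E\Big[1-\exp\Big(-\int_0^{T^*}F(t)\,dt\Big)\Big].
\end{equation}

From now on $C(t)$ refers to the modified process. We realize it with independent exponential variables $\xi_1,\dots,\xi_k$ of mean one, independent of the first center. Each cluster $A_i$ that does not contain the first center is covered when $\int_0^t\Phi(C(v),A_i)\,dv$ reaches $\xi_i$. Its center is then drawn from $A_i$ by $D^2$-sampling.

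Each of the following three events has probability at least $0.9$.
\begin{enumerate}
\item \emph{$F(t)\le10\alpha\delta$ for all $t$.} Indeed $F\le H$, and $H$ is still a nonnegative supermartingale, so the maximal inequality applies.

\item \emph{Some $i\in I$ whose cluster does not contain the first center has $\xi_i\ge\frac12\ln j$ and $\xi_{\pi(i)}\le3$.} Among the at least $j/2-1$ candidates, take the one with the largest $\xi_i$. The first inequality fails with probability at most $\exp(-(j/2-1)/\sqrt j)\le0.05$. Given this choice, $\xi_{\pi(i)}$ is stochastically dominated by an exponential variable of mean one. So the second fails with probability at most $e^{-3}<0.05$.

\item \emph{The clusters uncovered at time $t_1=96/g$ satisfy $\sum\delta_i\le\delta/2$.} Such a cluster has $\xi_i\ge gt_1/32=3$. By Markov's inequality, the event fails with probability at most $2e^{-3}<0.1$.
\end{enumerate}

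Suppose that all three events hold. Integrate \eqref{eq:slow} over $[0,T_i]$, for the index $i$ of the second event. The cluster $A_{\pi(i)}$ accumulates cost at most $\xi_{\pi(i)}$ while it is uncovered, and has cost at most $10\alpha\delta\le10\alpha G$ afterwards. So
\[
\tfrac12\ln j\le136G\,T_i+8\,(3+10\alpha G\,T_i).
\]
Hence $T^*=\Omega((\ln j)/G)$. Since $(g/G)\ln j$ is large, we also have $T^*\ge2t_1$.

At any time $t$, adding to $C(t)$ the centers $o_i$ of the uncovered clusters gives at most $k$ centers. Their cost is at least $\delta$, so
\[
F(t)+\sum_{i\text{ uncovered}}\delta_i\ge\delta .
\]
By the third event, $F(t)\ge\delta/2$ for $t\ge t_1$. Thus, with probability at least $0.7$, the integral in \eqref{eq:couple} is at least $\delta T^*/4=\Omega((\delta/G)\ln j)$. This proves \eqref{eq:miss}.
\end{proof}

\subsection{The number of bad values of $k$}

We now let $k$ vary. The next lemma uses only that the sequence $\Delta_k$ is nonnegative and nonincreasing. The idea is that the middle of a long arm cannot be shared by many other long arms.

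\begin{lemma}[Long arms are rare]\label{lem:rare}
For every $s\ge0$,
\[
|\{k\le K:\Lambda_k\ge s\}|=O\big((s+1)^3e^{-s}K\big).
\]
\end{lemma}

\begin{proof}
The bound is trivial for bounded $s$. By summing over integers, it suffices to bound the size of $\mathcal B=\{k\le K:s\le\Lambda_k<s+1\}$, where $s$ is an integer so large that $\eta:=4(s+1)^3e^{-s}\le1/8$.

For $k\in\mathcal B$, let $j_k$ be the straight integer that attains $\Lambda_k$. Then
\[
j_k\ge e^s,\qquad w_k\le e^{-s}j_k,\qquad\Delta_{k-j_k}\le(s+1)^3\sigma_kj_k .
\]
Let $I_k$ be the set of integers $m$ with $j_k/4\le k-m\le j_k/2$. Then $I_k\subseteq\{1,\dots,K\}$ and $|I_k|\ge j_k/8$.

Fix an integer $m$ that lies in one of these sets. Let $k$ be the largest element of $\mathcal B$ with $m\in I_k$, and write $j=j_k$. Let $k'<k$ be another such element. Then $j_{k'}\le4(k'-m)\le2j$. Also $k'>m\ge k-j/2$, so the index $k-j$ lies at least $j/2\ge2$ steps to the left of $k'$. The definition of the slope gives
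\[
\sigma_{k'}\le2\Delta_{k-j}/j\le2(s+1)^3\sigma_k,
\]
and therefore
\[
\Delta_{k'}\le\sigma_{k'}w_{k'}\le2(s+1)^3\sigma_k\cdot2e^{-s}j=\eta j\sigma_k .
\]
If $k-k'\ge2$, then $\Delta_{k'}\ge(k-k')\sigma_k$, so $k-k'\le\eta j$. This also holds when $k-k'=1$, because $\eta j\ge1$. It follows that
\[
j_{k'}\ge2(k'-m)\ge2(j/4-\eta j)\ge j/4 .
\]

So at most $\eta j+1\le2\eta j$ elements $k'\in\mathcal B$ have $m\in I_{k'}$, and each has $1/j_{k'}\le4/j$. Double counting gives
\[
\frac{|\mathcal B|}8\le\sum_{k\in\mathcal B}\frac{|I_k|}{j_k}=\sum_{m\le K}\ \sum_{k\in\mathcal B:\,m\in I_k}\frac1{j_k}\le8\eta K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Suppose $R_k\ge\rho$. Then
\[
\Lambda_k\ge\rho/\alpha-2\ln(\rho+2)-O(1).
\]
This is clear if $\Lambda_k\ge\rho$, and otherwise it follows from \eqref{eq:final}. For large $\rho$, Lemma~\ref{lem:rare} bounds the number of such $k\le K$ by $O(\rho^5e^{-\rho/\alpha}K)$. For bounded $\rho$ the claim is trivial.

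\smallskip\noindent\emph{Lower bound.}
Let $M=\lceil e^{\rho/2}\rceil$, $b=\lfloor(K-1)/(2M)\rfloor$ and $p=bM+1$. The dataset consists of the $p$ pairs $\{iL,\ iL+\sqrt{2g_i}\}$ for $1\le i\le p$. The first $bM$ pairs form $b$ consecutive blocks of $M$ pairs, with $g_i=\varepsilon^t$ in block $t$. The last pair has $g_p=\varepsilon^{b+1}$. We choose $\varepsilon$ small and then $L$ large, and $o(1)$ refers to these choices.

Fix $1\le t\le b$ and let $k=p+tM\le K$. Put $g=\varepsilon^t$ and $a=\sum_{i>tM}g_i=o(g)$. Use two centers for each of the first $tM$ pairs, and the midpoint for each other pair. This shows that $\Delta_k\le a$. Also $\Delta_k>0$, since $k<2p$.

With probability $1-o(1)$, the first $p$ centers lie in distinct pairs. The remaining point of pair $i$ then has cost $2g_i$. From then on, the algorithm draws pairs without replacement, with probabilities proportional to $g_i$. With probability $1-o(1)$, its next $(t-1)M$ draws exhaust the first $t-1$ blocks. Given this, the following $M$ draws fail to exhaust block $t$ with probability
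\[
1-\prod_{v=1}^M\frac{vg}{vg+a}=(1-o(1))\,\frac ag\sum_{v=1}^M\frac1v .
\]
In that case $\Phi(C_k,X)\ge2g$. So $R_k\ge(2-o(1))\sum_{v\le M}1/v$. Since $\sum_{v\le M}1/v>\ln M\ge\rho/2$, we can ensure that $R_k\ge\rho$ for all $b$ values of $t$.
\end{proof}

\section{Bounds for Metric $k$-Median}\label{sec:metric}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Put $q=D^z$ and $\kappa=2^{z-1}$. Then $q(x,y)\le\kappa q(x,p)+\kappa q(p,y)$, which implies \eqref{eq:tri}. Apart from the example on the line, Sections~\ref{sec:time} and~\ref{sec:euclid} use only \eqref{eq:tri} and Lemma~\ref{lem:one}. So it remains to prove Lemma~\ref{lem:one} with $\alpha=4\kappa^2=4^z$. We recall the argument of \cite{AV}.

Write $\phi_y=\Phi(\{y\},S)$ and $\phi=\Phi(C,S)$. Passing through an optimal center of $S$ gives
\[
\frac1{|S|}\sum_{y\in S}\phi_y\le2\kappa\Delta(S,1),
\]
which proves the first part. Averaging $q(y,C)\le\kappa q(y,x)+\kappa q(x,C)$ over $x\in S$ gives $q(y,C)\le\kappa(\phi_y+\phi)/|S|$. The expected cost in the second part is therefore at most
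\[
\sum_{y\in S}\frac{\kappa(\phi_y+\phi)}{|S|\,\phi}\min(\phi_y,\phi)\le\frac{2\kappa}{|S|}\sum_{y\in S}\phi_y\le4\kappa^2\Delta(S,1).\qedhere
\]
\end{proof}

\section{Smooth Cost Functions and Intrinsic Dimension}\label{sec:dim}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
By Theorem~\ref{thm:upper} we may assume that $\Lambda_k\ge2$. Let $j$ be the straight integer that attains $\Lambda_k$, and let $i=\lfloor j/2\rfloor$. Then $i\ge\max(2,j/3)$ and $i<k/2$. By Definition~\ref{def:arm},
\[
\Delta_{k-i}\ge\sigma_kj/3,\qquad\Delta_k\le\sigma_kw_k,\qquad\Delta_{k-2i}\le\Delta_{k-j}\le\sigma_kj\Lambda_k^3 .
\]
Hence $\Delta_{k-i}^2/(\Delta_k\Delta_{k-2i})\ge e^{\Lambda_k}/(9\Lambda_k^3)$. The first claim now follows from Theorem~\ref{thm:upper}. Under the hypothesis of the second claim, each of these quotients is at most $B^2$.
\end{proof}

Finally we return to the estimator of \cite{BFJ}. We use a weighted fit, so that every scale of $k$ counts equally. For a positive sequence $y_1,\dots,y_K$, consider the least-squares line through the points $(\ln k,\ln y_k)$, where the $k$-th point has weight $1/k$. Let $m^*$ be its slope for $y_k=\Delta_k$. Let $\widehat m$ be its slope for the costs $y_k=\Phi(C_k,X)$ of a single run.

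\begin{corollary}
For every dataset and every $K\ge2$ with $\Delta_K>0$, we have $\E|\widehat m-m^*|=O(1/\log K)$.
\end{corollary}

\begin{proof}
Let $\mu\in[0,\ln K]$ be the weighted mean of $\ln k$. Then
\[
\widehat m-m^*=\frac{\sum_{k\le K}\frac1k(\ln k-\mu)\ln\big(\Phi(C_k,X)/\Delta_k\big)}{\sum_{k\le K}\frac1k(\ln k-\mu)^2}.
\]
The denominator is $\Omega(\log^3K)$. The expected absolute value of the numerator is at most $\ln K\cdot\sum_{k\le K}R_k/k$. By Corollary~\ref{cor:avg} and summation by parts, this is $O(\log^2K)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADK} A.~Aggarwal, A.~Deshpande and R.~Kannan. Adaptive sampling for $k$-means clustering. In \emph{APPROX-RANDOM}, 2009.

\bibitem{AV} D.~Arthur and S.~Vassilvitskii. $k$-means++: the advantages of careful seeding. In \emph{SODA}, 2007.

\bibitem{BFJ} A.~Bhattacharya, Y.~Freund and R.~Jaiswal. On the $k$-means/median cost function. arXiv:1704.05232, 2017.

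\bibitem{BJA} A.~Bhattacharya, R.~Jaiswal and N.~Ailon. Tight lower bound instances for $k$-means++ in two dimensions. \emph{Theoretical Computer Science}, 634, 2016.

\bibitem{BR} T.~Brunsch and H.~R\"oglin. A bad instance for $k$-means++. \emph{Theoretical Computer Science}, 505, 2013.

\bibitem{Das} S.~Dasgupta. Algorithms for $k$-means clustering. Lecture notes, CSE 291, University of California, San Diego, 2013.

\bibitem{KN} H.~Kaplan and D.~Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.

\bibitem{MRS} K.~Makarychev, A.~Reddy and L.~Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. In \emph{NeurIPS}, 2020. arXiv:2010.14487.

\bibitem{ORSS} R.~Ostrovsky, Y.~Rabani, L.~J.~Schulman and C.~Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. \emph{Journal of the ACM}, 59(6), 2012.

\bibitem{Reddy} A.~Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573, 2026.

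\bibitem{Roz} V.~Rozho\v{n}. Randomizing the number of centers in $k$-means++. arXiv:2607.26202, 2026.

\bibitem{Wei} D.~Wei. A constant-factor bi-criteria approximation guarantee for $k$-means++. In \emph{NIPS}, 2016. arXiv:1605.04986.

\end{thebibliography}

\end{document}
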